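# The Sharp Penalty Threshold for a Distributed Exact Penalty Method with Variable Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact penalties let the agents of a time-varying network treat inequality constraints inside their local subproblems. We determine how large the penalty parameters must be in the method of Li, Gu, Wu, and Wu when every agent selects its own. The cost is smooth and possibly nonconvex, with gradient bounded by $L_F$. The constraints are convex and satisfy a linear error bound with constant $\sigma$. The surrogates have condition number at most $\kappa>1$ and may vary in shape and, within fixed bounds, in scale. A common parameter only has to exceed $c_0=L_F/\sigma$. For standard diminishing step-sizes, we prove that a lower bound $c$ on unequal parameters guarantees stationary limit points if and only if
$$c\ \ge\ c_0\,\frac{\kappa^2+6\kappa+1}{4\sqrt\kappa\,(\kappa+1)} .$$
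Below this value, a planar example makes strictly feasible initial iterates leave the feasible set permanently, although every agent's penalty is exact for the original problem. For surrogates with constant Hessians, the same formula gives the threshold up to a factor of $1.09$.

## 1. Introduction

Many tasks in sensing, learning, and control ask a group of agents to minimize a sum of private costs under shared constraints. Since there is no coordinator, it is useful to know which parameters of an algorithm each agent may choose alone.

For nonconvex costs, Di Lorenzo and Scutari [1] combined successive convex approximation (SCA) with gradient tracking. Scutari and Sun [2] extended this scheme to general digraphs and constant step-sizes. Both works admit a nonsmooth convex term that is the same for all agents. Li et al. [3] handled inequality constraints by giving agent $i$ an exact penalty with its own parameter $c_i$. Following Bertsekas [4], they require $c_i$ to exceed the sum of the multipliers of the local subproblem. Recently, Sharma et al. [5] obtained complexity bounds for stochastic exact penalty methods with linearized constraints and local surrogates, using one parameter for the whole network.

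However, these results leave a gap. Every parameter above $c_0=L_F/\sigma$ makes the penalty exact for the original problem (see [6]), and a common parameter of this size suffices by [1, 2]. For unequal parameters, the multiplier rule of [3] can demand $c_0(\kappa+1)/(2\sqrt\kappa)$ even at feasible points, where $\kappa$ bounds the condition number of the surrogates. One may ask whether this growth in $\kappa$ is only an artifact of the analysis.

In this paper, we answer the question for costs with bounded gradient, convex constraints with a linear error bound, and surrogates that may vary in shape and scale. There are two main contributions.

(i) If all parameters lie in $[c_-,c_+]\subset(c_0,\infty)$ and
$$\frac{(c_-+c_0)(c_+-c_0)}{(c_--c_0)(c_++c_0)}<\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^4, \tag{1}$$
then, for small nonsummable step-sizes, all limit points are stationary. The penalized subproblems need not be equivalent to the constrained ones.

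(ii) If (1) is strictly reversed, there is a planar problem on which the method fails from an open set of strictly feasible initial points, for all nonsummable step-sizes in $(0,1]$.

Letting $c_+\to\infty$ gives the threshold in the abstract. It lies strictly between one half of the worst-case multiplier bound above and the full bound, and the ratio tends to one half as $\kappa\to\infty$.

Besides [3, 5], the closest work concerns centralized variable metric methods. Han [7] proved descent for penalties that dominate the subproblem multipliers, and Chamberlain [8] showed that methods of this kind can cycle. We know of no earlier sharp criterion relating the range of the penalties to the conditioning of the metrics. Our convergence proof uses a penalty parameter that appears only in the analysis, an idea taken from the ghost penalties of Facchinei et al. [9]. Here that parameter is a particular mean of $c_-$ and $c_+$. The network estimates are standard [1, 2], and the cost in our example is a smoothed simple laminate, a device from the calculus of variations [10].

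Section 2 states the problem and the assumptions. Section 3 develops the criterion, and Section 4 gives the algorithm and the main results. Section 5 lists numerical values, and Section 6 concludes. Most proofs are in the Appendix.

## 2. Problem Statement and Preparations

*2.1. Problem Statement.* We study
$$\min_{x\in\mathcal K}\ F(x):=\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad g_s(x)\le0,\quad s=1,\dots,m, \tag{2}$$
where $\mathcal K\subseteq\mathbb R^d$ and only agent $i$ knows $f_i$. Let $\chi$ be the feasible set, $P_\chi$ the projection onto it, and $N_\chi$ its normal cone. Put $p=\max\{0,g_1,\dots,g_m\}$.

*2.2. Assumptions and Definition.* At time $k$ the agents communicate through a nonnegative matrix $A[k]=(a_{ij}[k])$.

**Assumption 1.** Each $A[k]$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $\vartheta>0$. For some integer $B$, the union of the associated digraphs over each period $jB\le k<(j+1)B$ is strongly connected.

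It is known (see [11] and [2, Proposition 1 and Remark 1]) that there are then $C_A\ge1$ and $\rho\in(0,1)$, depending only on $N,B,\vartheta$, such that
$$\left\|A[k-1]\cdots A[t]-\tfrac1N\mathbf 1\mathbf 1^T\right\|\le C_A\rho^{k-t},\qquad k\ge t. \tag{3}$$

**Assumption 2.** (B1) $\mathcal K$ is closed and convex, and $F$ is coercive on $\mathcal K$.

(B2) On $\mathcal K$, each $\nabla f_i$ is $L$-Lipschitz and $\|\nabla F\|\le L_F$, where $L_F>0$.

(B3) Each $g_s$ is smooth, convex, and $L_G$-Lipschitz on $\mathcal K$, and Slater's condition holds.

(B4) For some $\sigma>0$, $p(x)\ge\sigma\operatorname{dist}(x,\chi)$ on $\mathcal K$.

Conditions (B1)–(B3) are those of [3]. When $\mathcal K$ is bounded, (B4) follows by moving $x$ toward a Slater point. Throughout, $c_0=L_F/\sigma$.

**Definition 3.** A point $x\in\chi$ is *stationary* if $-\nabla F(x)\in N_\chi(x)$.

Under Slater's condition this is the KKT system. The stationary points are the zeros in $\mathcal K$ of the Lipschitz function
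$$r(x)=\min\{1,\|x-P_\chi(x-\nabla F(x))\|\}.$$

## 3. Development of the Criterion

*3.1. Local SCA Approximation.* At iteration $k$, agent $i$ holds $x_i[k]$ and replaces $f_i$ by a surrogate $\widetilde f_{i,k}:\mathbb R^d\to\mathbb R$.

**Assumption 4.** We have $\nabla\widetilde f_{i,k}(x_i[k])=\nabla f_i(x_i[k])$. The surrogate is $\tau_i[k]$-strongly convex with $\kappa\tau_i[k]$-Lipschitz gradient, where $\kappa>1$ and $0<\tau_-\le\tau_i[k]\le\tau_+<\infty$.

Define the Kantorovich angle $\theta\in(0,\pi/2)$ and the constant $\Lambda$ by
$$\cos\theta=\frac{2\sqrt\kappa}{\kappa+1},\qquad \Lambda=\left(\frac{1+\cos\theta}{1-\cos\theta}\right)^2=\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^4 .$$
Let $\Delta=\nabla\widetilde f_{i,k}(x+v)-\nabla\widetilde f_{i,k}(x)$ and $\tau=\tau_i[k]$. By [12, Theorem 2.1.12],
$$\Delta^Tv\ \ge\ \frac{\kappa\tau\|v\|^2+\tau^{-1}\|\Delta\|^2}{\kappa+1}\ \ge\ \cos\theta\,\|\Delta\|\|v\|. \tag{4}$$
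This angle is attained, because $\operatorname{diag}(1,\kappa)^{-1}$ turns $(1,\pm\sqrt\kappa)^T$ by $\theta$. Conjugating by a rotation gives the following fact.

> (T) For each nonzero $w\in\mathbb R^2$ and either orientation, there is a symmetric $M$ with eigenvalues $1,\kappa$ such that $M^{-1}$ turns $w$ by $\theta$ in that orientation.

*3.2. Unequal Exact Penalties.* Agent $i$ uses a parameter $c_i[k]\in[c_-,c_+]$, where $c_+<\infty$. For $c_0<a\le b$, put
$$G(a)=\frac{a+c_0}{a-c_0},\qquad\Gamma(a,b)=\frac{G(a)}{G(b)},\qquad\varphi(a,b)=\arcsin\frac{\Gamma(a,b)-1}{\Gamma(a,b)+1}.$$

**Lemma 5.** *If $n\ne0$ and $\|u\|\le c_0\|n\|$, the angle between $u+an$ and $u+bn$ is at most $\varphi(a,b)$. In the plane, every smaller angle occurs for some $u$ with $\|u\|<c_0\|n\|$.*

*Proof.* Identify a plane containing $u,n$ with $\mathbb C$, scaled so that $n=1$. The angle is $|\arg((u+b)/(u+a))|$. This real Möbius map sends $\{|u|\le c_0\}$ onto the disk whose diameter has the positive endpoints $(b+c_0)/(a+c_0)$ and $(b-c_0)/(a-c_0)$. Their ratio is $\Gamma(a,b)$, so the radius divided by the center is $\sin\varphi(a,b)$. ∎

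For $c_->c_0$, define $\bar c\in[c_-,c_+]$ by $G(\bar c)^2=G(c_-)G(c_+)$, and put $\bar\varphi=\varphi(c_-,\bar c)=\varphi(\bar c,c_+)$. Since $(1+\sin\bar\varphi)/(1-\sin\bar\varphi)=\sqrt{\Gamma(c_-,c_+)}$,
$$\Gamma(c_-,c_+)-\Lambda\quad\text{and}\quad\bar\varphi+\theta-\pi/2\quad\text{have the same sign.} \tag{5}$$

*3.3. Consensus Update.* Each agent averages its neighbors' updated points and maintains an estimate $Ny_i[k]$ of $\nabla F$. We write
$$\bar x[k]=\frac1N\sum_ix_i[k],\qquad e_i[k]=Ny_i[k]-\nabla F(\bar x[k]).$$

## 4. Algorithm and Convergence Results

Algorithm 1 is the method of [3], with the penalty parameters also allowed to depend on $k$.

**Algorithm 1.** Choose $x_i[0]\in\mathcal K$ and set $y_i[0]=\nabla f_i(x_i[0])$. With step-sizes $\alpha[k]\in(0,1]$, each agent repeats
$$\begin{aligned}
\widetilde x_i[k]&=\arg\min_{x\in\mathcal K}\left\{\widetilde f_{i,k}(x)+\big(Ny_i[k]-\nabla f_i(x_i[k])\big)^Tx+c_i[k]\,p(x)\right\},\\
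v_i[k]&=\widetilde x_i[k]-x_i[k],\\
x_i[k+1]&=\textstyle\sum_ja_{ij}[k]\,\big(x_j[k]+\alpha[k]v_j[k]\big),\\
y_i[k+1]&=\textstyle\sum_ja_{ij}[k]\,y_j[k]+\nabla f_i(x_i[k+1])-\nabla f_i(x_i[k]).
\end{aligned}$$

Under (1), the function $F+\bar cp$ is a merit function for every agent.

**Lemma 6.** *Let Assumptions 1, 2, and 4 hold, with $c_->c_0$ and $\Gamma(c_-,c_+)<\Lambda$. Put $s_0=(c_++c_0)/(c_--c_0)$ and $\gamma=\tau_-\cos(\theta+\bar\varphi)/s_0>0$. Then, for every agent and iteration,*
$$\nabla F(\bar x)^Tv_i+\bar c\,\big(p(\widetilde x_i)-p(x_i)\big)\le-\gamma\|v_i\|^2+s_0\|e_i\|\|v_i\|. \tag{6}$$

*Proof.* See Appendix (2). ∎

**Theorem 7.** *Under the hypotheses of Lemma 6, there is $\bar\alpha>0$ with the following property. If $\sum_k\alpha[k]=\infty$ and $\alpha[k]\le\bar\alpha$ for all large $k$, then*

*(i) $\{\bar x[k]\}$ is bounded and all its limit points are stationary;*

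*(ii) $x_i[k]-\bar x[k]\to0$ for every $i$;*

*(iii) $\sum_k\alpha[k]\,r(\bar x[k])^2<\infty$.*

*Proof.* See Appendix (3). ∎

Our main result is that the constant $\Lambda$ cannot be increased.

**Theorem 8.** *Fix $N,B,\vartheta,L_F,\sigma,\kappa$, and let $c_0<c_-<c_+$ satisfy $\Gamma(c_-,c_+)>\Lambda$. Consider either of two settings:*

*(a) $N\ge2$, and the parameters are any given constants $c_1,\dots,c_N$ with minimum $c_-$ and maximum $c_+$;*

*(b) $N\ge1$, and each agent switches between $c_-$ and $c_+$ according to its current point.*

*Let $\mathcal K=[-2,2]^2$, with the single constraint $g(x)=\sigma(\|x\|^2-1)/2$. There are smooth costs $f_i=F/N$ and quadratic surrogates satisfying Assumptions 2 and 4, a switching rule in case (b), and an open disk $\mathcal O$ of strictly feasible points, such that*
$$\liminf_{k\to\infty}\operatorname{dist}(\bar x[k],\chi)>0$$
*for all $x_i[0]\in\mathcal O$, every network satisfying Assumption 1, and all step-sizes with $\sum_k\alpha[k]=\infty$.*

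*In (a), each surrogate Hessian is a smooth function of the agent's current point, and its scale varies. In (b), $\tau_i[k]$ is the same for all $i$ and $k$.*

*Proof.* See Appendix (4). ∎

Fix $N\ge2$, $L_F$, $\sigma$, and $\kappa$. Call $c>0$ *safe* if conclusion (i) of Theorem 7 holds whenever Assumptions 1, 2, and 4 hold, the parameters are constants $c_i\ge c$, and $\sum\alpha[k]=\infty$, $\sum\alpha[k]^2<\infty$.

**Corollary 9.** *A number $c$ is safe if and only if*
$$c\ \ge\ c^*:=c_0\,\frac{\kappa^2+6\kappa+1}{4\sqrt\kappa(\kappa+1)}=c_0\,\frac{1+\cos^2\theta}{2\cos\theta}.$$

*Proof.* The function $G$ decreases to $1$, and $G(c^*)=\Lambda$. If $c_-\ge c^*$, then $\Gamma(c_-,c_+)<G(c_-)\le\Lambda$, so Theorem 7 applies. If $c<c^*$, choose $c_-\in(\max\{c,c_0\},c^*)$. Then $\Gamma(c_-,c_+)>\Lambda$ for large $c_+$, and Theorem 8(a) applies. ∎

Most of this lower bound needs neither nonconvexity nor variable surrogates.

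**Proposition 10.** *Let $c^\circ=c_0$ if $\theta\le\pi/4$, and $c^\circ=c_0/\sin2\theta$ otherwise. No $c<c^\circ$ is safe, even if only planar linear programs and surrogates with constant Hessians $H_i$ are considered. Moreover, $c^*<1.09\,c^\circ$.*

*Proof.* See Appendix (5). ∎

**Remark 11.** (1) *The multiplier rule.* At a feasible point and with exact gradient, the least parameter that always makes the penalized and constrained subproblems equivalent is $c_0/\cos\theta$; see Appendix (6). The ratio of $c^*$ to this value is $(1+\cos^2\theta)/2\in(1/2,1)$.

(2) *Relation to [3].* Theorem 8 does not contradict the convergence theorem of [3], which presupposes the multiplier rule. It shows that exactness of each $F+c_ip$ for problem (2) cannot replace that rule.

## 5. Numerical Values

The following values, in units of $c_0$, are computed from the formulas above.

| $\kappa$ | common parameter | $c^\circ$ | $c^*$ | multiplier rule |
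|---|---|---|---|---|
| 4 | 1 | 1 | 1.025 | 1.250 |
| 9 | 1 | 1.042 | 1.133 | 1.667 |
| 100 | 1 | 2.576 | 2.624 | 5.050 |
| $10^4$ | 1 | 25.008 | 25.012 | 50.005 |

Criterion (1) also shows that raising a penalty can be harmful. For $\kappa=100$ we have $\Lambda=(11/9)^4\approx2.23$. Two agents with parameters $(2c_0,6c_0)$ have $\Gamma=15/7$ and are covered by Theorem 7. With $(2c_0,7c_0)$ they have $\Gamma=9/4$ and can fail by Theorem 8.

## 6. Conclusions

Under Assumptions 1, 2, and 4, the least safe level for uncoordinated exact penalty parameters is exactly $c^*$, which grows like $c_0\sqrt\kappa/4$. Two cases remain open. We have not decided equality in (1), and for constant parameters with constant surrogate Hessians we have only located the threshold in $[c^\circ,c^*]$.

## Appendix

### (1) Preliminaries

All iterates lie in $\mathcal K$, and double stochasticity gives
$$\bar x[k+1]=\bar x[k]+\frac{\alpha[k]}N\sum_iv_i[k],\qquad\sum_iy_i[k]=\sum_i\nabla f_i(x_i[k]). \tag{A.1}$$
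Let $D_k$, $E_k$, and $X_k$ be the Euclidean norms of the stacked vectors $(v_i[k])_i$, $(e_i[k])_i$, and $(x_i[k]-\bar x[k])_i$. The next two lemmas do not use (1).

**Lemma A.1.** *Let $\varrho=\sqrt\rho$ and $S_k=\sum_{t<k}\varrho^{k-t}\alpha[t]D_t$. For a constant $C$ depending only on $N,B,\vartheta$,*
$$X_k\le C(\varrho^kX_0+S_k),\qquad E_k\le C\big(\varrho^k(E_0+LX_0)+LS_k\big).$$

*Proof.* Let $Y_k$ be the norm of the deviation of $(y_i[k])_i$ from its mean. Then $NY_0\le E_0$, and $E_k\le N(Y_k+LX_k)$ by (A.1). The stacked increment $(x_i[t+1]-x_i[t])_i$ has norm at most $2X_t+\alpha[t]D_t$. Unrolling the two recursions and using (3),
$$X_k\le C_A\rho^kX_0+C_A\sum_{t<k}\rho^{k-t}\alpha[t]D_t,$$
$$Y_k\le C_A\rho^kY_0+C_AL\sum_{t<k}\rho^{k-1-t}\big(2X_t+\alpha[t]D_t\big).$$
Insert the first bound into the second and use $j\rho^j=O(\varrho^j)$. ∎

Now fix $i,k$ and drop these indices. Put
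$$u=\nabla F(\bar x),\qquad\Delta=\nabla\widetilde f(\widetilde x)-\nabla\widetilde f(x),\qquad\zeta=-(u+e+\Delta).$$
The optimality condition of the subproblem is
$$c\,p(x')\ge c\,p(\widetilde x)+\zeta^T(x'-\widetilde x)\qquad\text{for all }x'\in\mathcal K. \tag{A.2}$$

**Lemma A.2.** *(i) $\tau\|v\|\le\|Ny\|+c_+L_G$.*

*(ii) If $\widetilde x\notin\chi$, then $\|\zeta\|\ge c\sigma$.*

*(iii) If $\widetilde x\in\chi$, then $\zeta\in N_\chi(\widetilde x)$ and $-\zeta^Tv\le\|\zeta\|\,p(x)/\sigma$.*

*Proof.* (i) Taking $x'=x$ in (A.2) gives $-\zeta^Tv\le cL_G\|v\|$. Combine this with $\tau\|v\|^2\le\Delta^Tv=-(Ny)^Tv-\zeta^Tv$.

(ii) Take $x'=P_\chi\widetilde x$ and use (B4).

(iii) Taking $x'\in\chi$ gives the first claim. Hence $\zeta^T(x-\widetilde x)\le\zeta^T(x-P_\chi x)$, and (B4) gives the second. ∎

### (2) Proof of Lemma 6

Suppose first that $\widetilde x\in\chi$ and $\|\zeta\|\le\bar c\sigma$. By Lemma A.2(iii), $-\bar cp(x)\le\zeta^Tv$. The left side of (6) is therefore at most
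$$(u+\zeta)^Tv=-(\Delta+e)^Tv\le-\tau_-\|v\|^2+\|e\|\|v\|,$$
which proves (6).

In all other cases $\|\zeta\|\ge c_-\sigma$, by Lemma A.2(ii) and $\bar c\ge c_-$. Put
$$\lambda=\min\{c,\|\zeta\|/\sigma\}\in[c_-,c_+],\qquad n=\zeta/\lambda .$$
Then $\|n\|\ge\sigma$, so $\|u\|\le c_0\|n\|$. We also have $p(\widetilde x)-p(x)\le n^Tv$. If $\lambda=c$, this is (A.2). If $\lambda<c$, then $\widetilde x\in\chi$ by Lemma A.2(ii) and $\|n\|=\sigma$, so it follows from Lemma A.2(iii). Thus the left side of (6) is at most $(u+\bar cn)^Tv$.

By Lemma 5, the angle between $u+\bar cn$ and $u+\lambda n=-(\Delta+e)$ is at most $\bar\varphi$. The ratio $s$ of their norms lies in $[1/s_0,s_0]$. Hence $u+\bar cn=-sR(\Delta+e)$ for a rotation $R$ that turns no vector by more than $\bar\varphi$. By (4) and (5), the angle between $R\Delta$ and $v$ is at most $\theta+\bar\varphi<\pi/2$ when $v\neq0$. Therefore
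$$(u+\bar cn)^Tv\le-s\cos(\theta+\bar\varphi)\|\Delta\|\|v\|+s\|e\|\|v\|.$$
Since $\|\Delta\|\ge\tau_-\|v\|$, (6) follows. ∎

### (3) Proof of Theorem 7

Let $V_k=F(\bar x[k])+\frac{\bar c}N\sum_ip(x_i[k])$, which is bounded below by (B1). Convexity and double stochasticity give
$$\sum_ip(x_i[k+1])\le\sum_ip(x_i[k])+\alpha[k]\sum_i\big(p(\widetilde x_i[k])-p(x_i[k])\big).$$
Apply the descent lemma to $F$, whose gradient is $NL$-Lipschitz. With (A.1), (6), and $\alpha[k]\le1$, we obtain
$$V_{k+1}\le V_k-\frac{\gamma}{2N}\alpha[k]D_k^2+\frac{s_0^2}{2\gamma N}E_k^2+\frac L2\alpha[k]^2D_k^2 .$$
Lemma A.1 and Young's convolution inequality yield
$$\sum_{k\le T}(X_k^2+E_k^2)\le C'\Big(X_0^2+E_0^2+\sum_{k\le T}\alpha[k]^2D_k^2\Big). \tag{A.3}$$
Consequently,
$$V_{T+1}+\sum_{k\le T}\alpha[k]\Big(\frac\gamma{2N}-C_1\alpha[k]\Big)D_k^2\le C_2 ,$$
where $C_1,C_2$ do not depend on $T$ or the step-sizes, and $C_1$ does not depend on the initial points.

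Take $\bar\alpha=\gamma/(4NC_1)$. Then $\sum\alpha[k]D_k^2<\infty$ and $V_k$ is bounded above, so $\{\bar x[k]\}$ is bounded by coercivity. By (A.3), $\sum(X_k^2+E_k^2)<\infty$, which proves (ii).

Consider any agent. If $\widetilde x\in\chi$, Lemma A.2(iii) gives $\widetilde x=P_\chi(\widetilde x-u-e-\Delta)$, and so
$$r(\bar x)\le2\|\bar x-\widetilde x\|+\|e\|+\|\Delta\|.$$
If $\widetilde x\notin\chi$, Lemma A.2(ii) gives $\|e\|+\|\Delta\|\ge\sigma(c_--c_0)$, while $r\le1$. Since $\|\Delta\|\le\kappa\tau_+\|v\|$, in both cases $r_k:=r(\bar x[k])=O(D_k+E_k+X_k)$. This proves (iii), and hence $\liminf r_k=0$.

By Lemma A.2(i), $D_k$ is bounded, so $|r_{k+1}-r_k|\le C_3\alpha[k]$. Suppose that $r_k\ge2\delta>0$ infinitely often. Then $r_k$ passes from at least $2\delta$ to below $\delta$ infinitely often. Each passage contributes at least $\delta^3/C_3$ to the series in (iii), a contradiction. Thus $r_k\to0$, which proves (i). ∎

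### (4) Proof of Theorem 8

By scaling, assume $L_F=\sigma=c_0=1$. Let $n=(0,1)^T$. We build a cost whose gradient alternates between two vectors $u_-$ and $u_+$ around the unit circle, and a barrier that the iterates can cross only outward.

**Step 1: two gradients and two metrics.** By (5), we can pick $\varphi\in(\pi/2-\theta,\bar\varphi)$. Lemma 5 gives $u_\pm$ with $\|u_\pm\|<1$ such that $u_\pm+c_\pm n$ makes the angle $\varphi$ with
$$w_\pm:=u_\pm+\bar cn .$$
After reflections in the vertical axis, the first coordinate of $u_-$ is negative and that of $u_+$ is positive.

Measure directions clockwise from $n$. Let $\psi_-\in(-\pi/2,0)$ and $\psi_+\in(0,\pi/2)$ be the directions of $w_-$ and $w_+$. Then $u_-+c_-n$ has direction $\psi_--\varphi>-\pi/2$, and $u_++c_+n$ has direction $\psi_+-\varphi>0$. Note that $\pi/2<\varphi+\theta<\pi$.

By (T), choose $M_-$ so that $-M_-^{-1}(u_-+c_-n)$ has direction $\psi_-+\pi-\varphi-\theta$. This vector makes an acute angle with $w_-$. It also lies in the open first quadrant, as does $w_+$. Its inner products with both $w_-$ and $w_+$ are therefore positive.

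By (T) again, choose $M_+$ so that $M_+^{-1}w_+$ has direction $\psi_++\theta\in(\pi/2,\pi)$. This vector makes the obtuse angle $\varphi+\theta$ with $u_++c_+n$. It lies in the open fourth quadrant, whereas $u_-+c_+n$ lies in the open second quadrant. Both of these inner products are therefore negative.

Put $\nu=u_+-u_-=w_+-w_-$. By linearity and continuity, there are $\delta,\gamma_0>0$ such that
$$\begin{aligned}
-(w_-+s\nu)^TM_-^{-1}(u_-+c_-n)&\ge\gamma_0,&&-\delta\le s\le1,\\
-w_+^TM_+^{-1}(u_-+s\nu+c_+n)&\ge\gamma_0,&&0\le s\le1.
\end{aligned} \tag{A.4}$$

**Step 2: a periodic pattern.** The first coordinate $\nu_1$ is positive. There is $\mu\in(0,1)$ with $u_-+\mu\nu=\bar un$ for a scalar $|\bar u|<1$. Put $\bar w=\bar u+\bar c>0$.

Choose closed arcs $I_1\subset\operatorname{int}I_2$ of $\mathbb R/\mathbb Z$ with $\mu<|I_1|<|I_2|<1$ and $|I_2|-\delta(1-|I_2|)<\mu$. These inequalities allow us to choose smooth $1$-periodic functions as follows:

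- $\beta$ takes values in $[0,1]$, vanishes off $I_1$, and has mean $\mu$;
- $\omega$ takes values in $[0,1]$, equals $1$ on $I_1$, and vanishes off $I_2$;
- $\widetilde\beta$ takes values in $[-\delta,1]$, equals $1$ on $I_2$, and has mean $\mu$.

Define
$$u(t)=u_-+\beta(t)\nu,\qquad w(t)=w_-+\widetilde\beta(t)\nu,\qquad J_\pm(t)=-w(t)^TM_\pm^{-1}\big(u(t)+c_\pm n\big).$$
Where $\omega<1$ we have $u(t)=u_-$, and where $\omega>0$ we have $w(t)=w_+$. Hence (A.4) gives
$$J_-(t)\ge\gamma_0\ \text{ if }\omega(t)<1,\qquad J_+(t)\ge\gamma_0\ \text{ if }\omega(t)>0. \tag{A.5}$$

Let $\Phi$ and $\Psi$ be periodic primitives of $\beta-\mu$ and $\widetilde\beta-\mu$, with $\max\Psi=0$. For $q=(\xi,z)$ and $t=\nu^Tq$, the function $\bar uz+\Phi(t)$ has gradient $u(t)$, and
$$W(q):=\bar wz+\Psi(t)$$
has gradient $w(t)=\bar wn+\Psi'(t)\nu$. Where $\Psi=0$ we have $\Psi'=0$, so $w(t)^TM_\pm^{-1}n=\bar w\,n^TM_\pm^{-1}n>0$. By compactness, there is $h>0$ such that
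$$\Psi(t)\ge-3h\quad\Longrightarrow\quad w(t)^TM_\pm^{-1}n\ge0. \tag{A.6}$$

**Step 3: the cost.** Let $Z=1+(2h+\max|\Psi|)/\bar w$, so that $|W|\le2h$ implies $|z|\le Z-1$. Take a smooth, compactly supported $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-Z,Z]$ and satisfies
$$\max_\pm\|u_\pm\|+\max|\eta'|\max|\Phi|<1 .$$
Set
$$\Theta(q)=\bar u\int_0^z\eta(s)\,ds+\eta(z)\Phi(t).$$
Then $\nabla\Theta=\eta(z)u(t)+\eta'(z)\Phi(t)n$, and so $\sup\|\nabla\Theta\|<1$.

Let $\varepsilon=2\pi\nu_1/j$ for a large integer $j$. From now on, the constants in $O(\cdot)$ may depend on the data of the theorem and on the objects already chosen. They do not depend on $\varepsilon$, $k$, the step-sizes, or the particular network. For $x\ne0$, put
$$q(x)=\varepsilon^{-1}(\arg x,\ \|x\|-1),\qquad t(x)=\nu^Tq(x),$$
$$F(x)=\varepsilon\,\Theta(q(x)),\qquad U(x)=W(q(x)).$$
The choice of $\varepsilon$ makes $t(x)$ well defined modulo $1$, so $F$ and $U$ are well defined. Let $Q(x)$ be the orthogonal matrix whose columns are the angular and radial unit vectors at $x$. Then
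$$\nabla F=Q\operatorname{diag}(\|x\|^{-1},1)\nabla\Theta,\qquad\nabla U=\varepsilon^{-1}Q\operatorname{diag}(\|x\|^{-1},1)\,w(t). \tag{A.7}$$
The function $F$ is locally constant off an annulus $\big|\|x\|-1\big|=O(\varepsilon)$. For small $\varepsilon$, it therefore extends smoothly to the origin, $\|\nabla F\|\le1$, and $L=O(1/\varepsilon)$. Also $p(x)\ge\|x\|-1$. Thus Assumption 2 holds with $f_i=F/N$.

**Step 4: the surrogates.** At a point $x$ with $\|x\|\ge1/2$, agent $i$ uses the linearization of $f_i$ plus the quadratic term with Hessian
$$H_i(x)=\frac{Q(x)M_iQ(x)^T}{\varepsilon^2\,\big(\omega_i(t(x))+\varepsilon\big)} .$$

In setting (a), one agent with parameter $c_-$ has $(M_i,\omega_i)=(M_-,1-\omega)$. One agent with parameter $c_+$ has $(M_i,\omega_i)=(M_+,\omega)$. All others have $(M_i,\omega_i)=(M_+,0)$. On $\|x\|<1/2$, use a radial cutoff to form a smooth convex combination of this formula with $H^0=I/(\varepsilon^2(1+\varepsilon))$, equal to $H^0$ near the origin. This does not increase the condition number.

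In setting (b), $\omega_i\equiv1$. Agent $i$ uses $(c_+,M_+)$ if $\omega(t(x_i[k]))\ge1/2$, and $(c_-,M_-)$ otherwise. On $\|x\|<1/2$ it uses $c_-$ and $H^0$.

In both settings, Assumption 4 holds and $H_i\succeq I/(2\varepsilon^2)$.

**Step 5: the network errors.** Since $\nu_1>0$, there is a point $x^0$ at which $\Psi(t)=0$ and $\bar wz=-h$. Let $\mathcal O$ be the open disk of radius $\varepsilon^2$ about $x^0$. For small $\varepsilon$, it is strictly feasible and $U\ge-2h$ on it. Initial points in $\mathcal O$ give $X_0=O(\varepsilon^2)$ and $E_0=O(\varepsilon)$. We claim that, for all $k$,
$$D_k=O(\varepsilon^2),\qquad X_k=O(\varepsilon^2),\qquad E_k=O(\varepsilon). \tag{A.8}$$
Suppose that $E_l\le1$ for all $l<k$. Then $\|Ny_i[l]\|\le2$, and Lemma A.2(i) gives $\|v_i[l]\|\le2\varepsilon^2(2+c_+L_G)$. Lemma A.1 now gives $X_k=O(\varepsilon^2)$ and $E_k=O(\varepsilon)$, with constants independent of $k$. For small $\varepsilon$ we get $E_k\le1$, and (A.8) follows by induction.

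**Step 6: the barrier.** Suppose that $|U(\bar x[k])|\le2h$, and evaluate $z,t,Q$ at $\bar x[k]$. Then $\|\bar x[k]\|=1+O(\varepsilon)$ and $\nabla\Theta=u(t)$. By (A.8), each $\widetilde x_i$ is within $O(\varepsilon^2)$ of $\bar x[k]$ and lies in the interior of $\mathcal K$. Since $\nabla g(x)=x$, its optimality condition is
$$H_i(x_i)v_i=-(Ny_i+\lambda_i\widetilde x_i),\qquad0\le\lambda_i\le c_i,$$
with $\lambda_i=c_i$ if $\|\widetilde x_i\|>1$. By (A.7) and (A.8),
$$Ny_i=Qu(t)+O(\varepsilon),\qquad\widetilde x_i=Qn+O(\varepsilon),\qquad t(x_i)=t+O(\varepsilon).$$
Therefore
$$\varepsilon^{-2}Q^Tv_i=-\omega_i(t)M_i^{-1}\big(u(t)+\lambda_in\big)+O(\varepsilon).$$
The Hessian of $U$ is $O(\varepsilon^{-2})$ near $\bar x[k]$. Taylor's formula and (A.1) give
$$U(\bar x[k+1])-U(\bar x[k])=\frac{\alpha[k]\,\varepsilon}N\big(\Sigma_1+\Sigma_2+O(\varepsilon)\big),$$
where
$$\Sigma_1=-\sum_i\omega_i(t)\,w(t)^TM_i^{-1}\big(u(t)+c_in\big),\qquad\Sigma_2=\sum_i\omega_i(t)(c_i-\lambda_i)\,w(t)^TM_i^{-1}n .$$

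In setting (a), $\Sigma_1=(1-\omega)J_-+\omega J_+\ge\gamma_0$ by (A.5). In setting (b), $\omega(t(x_i))=\omega(t)+O(\varepsilon)$. An agent thus uses $c_+$ only if $\omega(t)>0$, and $c_-$ only if $\omega(t)<1$. Again $\Sigma_1\ge\gamma_0$.

If $\bar wz>h$, then $\|\widetilde x_i\|\ge1+\varepsilon h/\bar w-O(\varepsilon^2)>1$, so $\Sigma_2=0$. If $\bar wz\le h$, then $\Psi(t)=U-\bar wz\ge-3h$, so $\Sigma_2\ge0$ by (A.6). For small $\varepsilon$ we conclude that
$$|U(\bar x[k])|\le2h\quad\Longrightarrow\quad U(\bar x[k+1])\ge U(\bar x[k])+\frac{\gamma_0\varepsilon}{2N}\,\alpha[k]. \tag{A.9}$$

Since $U(\bar x[0])\ge-2h$ and $\sum\alpha[k]=\infty$, the value $U(\bar x[k])$ eventually exceeds $2h$. At a point with $U>2h$ we have $\|\bar x\|>1$, so by (A.7) and (A.8) one step lowers $U$ by at most $O(\varepsilon)\le h$. On $[h,2h]$, the value increases by (A.9). Hence $U(\bar x[k])\ge h$ from then on. As $\Psi\le0$, this gives $\bar wz\ge h$, that is,
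$$\operatorname{dist}(\bar x[k],\chi)\ge\varepsilon h/\bar w\qquad\text{for all large }k. \qquad∎$$

### (5) Proof of Proposition 10

Normalize $L_F=\sigma=1$. Take $\mathcal K=[-2,2]^2$, $g(x)=n^Tx$, and $f_i(x)=u^Tx/N$ with $\|u\|\le1$. Then $Ny_i[k]=u$ for all $k$.

If $c<1$, choose $c_i=c$ and $u=-cn$. Agents that start at the infeasible point $n$ never move.

Now let $\theta>\pi/4$ and $1\le c<1/\sin2\theta$. Choose $c_-\in(c,1/\sin2\theta)$. As $c_+\to\infty$,
$$\varphi(c_-,c_+)\to\arcsin(1/c_-)>\pi-2\theta .$$
For large $c_+$, Lemma 5 thus gives $u$ such that $u+c_-n$ and $u+c_+n$ make the angle $\pi-2\theta$. By (T), there are $M_\pm$ whose inverses turn these two vectors away from each other by $\theta$ each, so that they become opposite.

Give agent 1 the parameter $c_-$ and the other agents $c_+$. Take $H_i$ to be positive multiples of the corresponding $M_\pm$ such that the vectors $v_i^0=-H_i^{-1}(u+c_in)$ sum to zero and have norm at most $\varepsilon$. Start all agents at $n$.

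Suppose that $v_i[l]=v_i^0$ for all $i$ and $l<k$. Then $\bar x[k]=n$, and $X_k=O(\varepsilon)$ by Lemma A.1. For small $\varepsilon$, the point $x_i[k]+v_i^0$ is infeasible and interior to $\mathcal K$, so it satisfies the optimality condition of the subproblem. By induction, $\bar x[k]=n\notin\chi$ for all $k$.

Finally, if $\theta\le\pi/4$, then $c^*/c^\circ\le3/(2\sqrt2)<1.09$. Otherwise $c^*/c^\circ=(1+\cos^2\theta)\sin\theta\le\frac43\sqrt{2/3}<1.09$. ∎

### (6) Proof of Remark 11(1)

Let $x\in\chi$, $e=0$, and $c\ge c_0/\cos\theta$, and suppose that $\widetilde x\notin\chi$. Then $\zeta^Tv>0$ by (A.2), and $\|u\|\le\|\zeta\|\cos\theta$ by Lemma A.2(ii). The angle between $\zeta$ and $u+\zeta=-\Delta$ is thus at most $\pi/2-\theta$. By (4), $\zeta^Tv\le0$, a contradiction. Hence $\widetilde x$ is feasible and solves the constrained subproblem.

Conversely, consider the linear program of part (5) at $x=0$. By (T), choose $M$ so that $M^{-1}$ turns $n$ by $\theta$. Take a large multiple of $M$ as the Hessian, and let $u=-M^{-1}n/\|M^{-1}n\|$. The constrained subproblem has the unique multiplier
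$$\frac{-n^TM^{-1}u}{n^TM^{-1}n}=\frac1{\cos\theta},$$
so no smaller parameter gives the same solution. ∎
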